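\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\tr}{\operatorname{tr}}

\title{Stochastic Weak Passivity Based Stabilization\\ by Dynamic Positive Real Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic weak passivity theorem of Fang and Gao uses a static gain $K$ to stabilize, in distribution, a system with nonvanishing noise. We extend it to all controllers $K+H(s)$ with $H$ proper, rational and positive real, which include PI, filtered PID and resonant controllers. The plant satisfies the hypotheses of Fang and Gao, its input enters affinely through the drift, and its output is $y=g^\top\nabla V$, where $g$ is the input matrix and $V$ the storage function. We add one condition: the dissipation rate has positive mean under every invariant measure of the input fields $g(x)e$. The closed loop is then ergodic and converges in total variation, exponentially fast under a growth bound on the noise. The condition is automatic when $g$ is constant of full column rank. It cannot be omitted: if the mean dissipation is negative on an attractor of an input field, the noise winds an integrator up to infinity. For a single input field of Morse--Smale type with a proper energy function, we obtain a necessary and sufficient criterion, apart from the case of zero mean dissipation.
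\end{abstract}

\section{Introduction}
The strength of passivity is that one property of a plant certifies a whole class of controllers \cite{Willems}. Integral action, which removes steady-state errors without a model of the plant, belongs to this class. For It\^o systems whose noise vanishes at the desired state, stabilization and interconnection results of the same kind are available \cite{Florchinger,RH}.

If the noise persists, the state cannot settle at a point. Fang and Gao \cite{FG} therefore asked for convergence in distribution and ergodicity, and required passivity only outside a ball. Their stochastic weak passivity theorems \cite[Theorems 7 and 8]{FG} show that $u=-Ky$ achieves this aim for every positive definite $K$, provided that the noise has full rank on the ball and the dissipation is bounded away from zero outside it. Only static gains are treated. The restriction matters, since a static gain generally leaves an offset in the stationary mean of the output.

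Two obstacles appear once the controller has a state $z$. First, the plant absorbs energy from the noise while it is in the ball, however large $z$ may be, and a lossless controller dissipates nothing. The total energy thus fails to decrease on an unbounded set. Second, no noise acts on $z$, so the closed loop is degenerate everywhere, with coefficients that are only locally Lipschitz.

The related results known to us do not cover this situation. Cordoni, Di Persio and Muradore \cite{CDM} admit degenerate noise in port-Hamiltonian systems, but retain strict passivity outside a ball of the full state space. Interconnection criteria for noise-to-state stability \cite{FAS} rely on dissipation in all the variables. Stochastic PID designs such as \cite{CG} impose global bounds on the nonlinearities and choose the gains from these bounds. Ergodicity is known for particular diffusions that contain integrators, notably self-repelling diffusions \cite{BG} and the Nos\'e--Hoover thermostat with Brownian heating \cite{Herzog}, where the invariant measure is explicit. The work closest in method is that of Bedrossian and Liss \cite{BL}. They construct stationary measures for partially damped equations with quadratic conservative nonlinearities by averaging the damping over time.

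In this paper we treat all rational positive real controllers at once, for input-affine plants with output $y=g^\top\nabla V$. The mechanism is as follows. A controller that holds much energy applies a large input, and the plant then moves rapidly along a field $g(x)e$. The loop gains or loses energy according to the mean of the dissipation rate under the invariant measures of this field. If all these means are positive, every controller in the class stabilizes (Theorem \ref{main}). If they are negative on an attractor, an integrator destroys global stability (Theorem \ref{loss}). For a single input field that has an energy function, only sinks and sources count, and the two statements combine into an equivalence when no relevant mean is zero (Theorem \ref{refined}).

Several ideas are borrowed. Averaging the dissipation along a high-energy limit goes back to Rey-Bellet and Thomas \cite{RT} and is central in \cite{BL}. Sign conditions over the invariant measures of a limiting dynamics are standard in persistence theory \cite{Benaim}. Hairer \cite{Hairer} used corrected energies to show that noise can heat a weakly coupled mode without bound. The selection of attractors by small noise is classical \cite{Ruelle}, and so is the passage from controllability to mixing (see \cite{Shirikyan} for a general form).

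Section 2 fixes the setting and collects known results. Section 3 shows how stability is lost and poses the problem. Section 4 contains the passivity theorems, Section 5 applies them, and Section 6 lists what remains open.

\section{Preliminaries of stochastic weak passivity}
Place the desired state at the origin, and consider the It\^o system
\begin{equation}\label{plant}
\dd x=\big(f(x)+g(x)u\big)\dd t+h(x)\,\dd\omega,\qquad y=y(x).
\end{equation}
Here $x\in\R^n$, $u,y\in\R^m$, $\omega$ is a standard Wiener process in $\R^r$, and $f,g,h,y$ are locally Lipschitz. Write
\[
\cL_u\psi=(f+gu)\cdot\nabla\psi+\tfrac12\tr(\nabla^2\psi\,hh^\top).
\]
The letters $c,c'$ denote positive constants that may change from line to line.

\begin{definition}[Stochastic Weak Passivity \cite{FG}]
Let $V\in C^2(\R^n;\R_{\ge0})$ have its only minimum point at $0$. The plant is stochastically weakly passive with storage function $V$ and radius $R>0$ if $\cL_uV\le u^\top y$ for all $|x|\ge R$ and $u\in\R^m$. It is strictly state weakly passive if the right-hand side can be replaced by $u^\top y-\delta|x|^2$ for some $\delta>0$.
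\end{definition}

\begin{definition}[Global Asymptotic Weak Stability \cite{FG}]
A Markov process $X_t$ is globally asymptotically weakly stable if it has an invariant probability $\pi$ such that, from every initial state, the law of $X_t$ converges weakly to $\pi$, and $T^{-1}\int_0^T\mathbf 1_\Gamma(X_t)\,\dd t\to\pi(\Gamma)$ almost surely for each Borel set $\Gamma$.
\end{definition}

Our standing assumptions are the following.
\begin{itemize}
\item[(A1)] The plant is stochastically weakly passive and $V$ is radially unbounded. Either $\inf_{|x|\ge R}|y(x)|>0$, or the plant is strictly state weakly passive.
\item[(A2)] For some $\epsilon>0$, $h(x)$ has rank $n$ whenever $|x|<R+\epsilon$.
\item[(A3)] $y=g^\top\nabla V$ on $\R^n$.
\end{itemize}
The first two are the hypotheses of \cite{FG}. Since $u$ is arbitrary, (A1) already forces the identity in (A3) for $|x|\ge R$. It holds everywhere if the noise-free plant is passive with storage function $V$.

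Fix a positive definite gain $K$ and define the \emph{dissipation rate}
\begin{equation}\label{D}
D(x)=y(x)^\top Ky(x)-\cL_0V(x).
\end{equation}
This function is continuous, and there are $k,\lambda_K>0$ and $c_0\ge0$ with
\begin{equation}\label{Dbounds}
D\ge k\ \text{ on }\{|x|\ge R\},\qquad D\ge\lambda_K|y|^2-c_0\ \text{ on }\R^n,\qquad D(0)\le0 .
\end{equation}
The last inequality holds because $\nabla V(0)=0$ and $\nabla^2V(0)\ge0$.

\begin{definition}[Positive Real Controller]
A proper real rational $m\times m$ matrix $H$ is positive real if it is analytic and satisfies $H(s)+H(s)^*\ge0$ for $\operatorname{Re}s>0$. The controller $K+H$ is
\begin{equation}\label{controller}
\dot z=Az+By,\qquad u=-Ky-Cz-H_\infty y,\qquad z\in\R^d,
\end{equation}
where $(A,B,C,H_\infty)$ is a minimal realization of $H$.
\end{definition}

By the positive real lemma \cite{Anderson}, there is a symmetric positive definite $S$ such that $z^\top S(Az+By)\le y^\top(Cz+H_\infty y)$ for all $z,y$. In particular, $A$ has no eigenvalue with positive real part. With $b=f-g(K+H_\infty)y$, the closed loop $X=(x,z)$ obeys
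\begin{equation}\label{loop}
\dd x=\big(b(x)-g(x)Cz\big)\dd t+h(x)\,\dd\omega,\qquad \dd z=\big(Az+By(x)\big)\dd t .
\end{equation}
Let $\cL$ be its generator and $\cP_t(X,\cdot)$ its transition measure. By (A3),
\begin{equation}\label{energy}
\cL U\le-D(x),\qquad U(x,z)=V(x)+\tfrac12z^\top Sz .
\end{equation}
As $U$ is radially unbounded and $\cL U\le c_0$, the loop is a nonexplosive Feller process \cite{Khasminskii}. We also write $\cL^b\psi=b\cdot\nabla\psi+\frac12\tr(\nabla^2\psi\,hh^\top)$.

Four known results will be used.
\begin{itemize}
\item[(T1)] \cite{MT2,MT3,DMT} Let a nonexplosive Feller diffusion have a $\varphi$-irreducible time-one skeleton. Let $\cC$ be a compact small set, which means that for some $t$ the measures $\cP_t(X,\cdot)$, $X\in\cC$, dominate a common nonzero measure. Suppose that $\inf_{X\in\cC}\cP_t(X,\cC)>0$ for all large $t$, and put $\tau^*=\inf\{t\ge1:X_t\in\cC\}$. If $\E_X\tau^*$ is finite everywhere and bounded on $\cC$, then there is an invariant probability $\pi$ with $\|\cP_t(X,\cdot)-\pi\|_{\rm TV}\to0$ for all $X$. If $\E_Xe^{\eta\tau^*}$ has the same two properties for some $\eta>0$, this distance is at most $c'e^{-ct}\E_Xe^{\eta\tau^*}$.

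\item[(T2)] \cite{Aronson,SV} Let $\dd\xi=\sigma(\xi)\dd\omega$, with $\sigma$ bounded and Lipschitz and $\sigma\sigma^\top$ uniformly positive definite. Then $\xi_t$ has a density for $t>0$. At each positive time, the transition density of $\xi$ killed on leaving an open ball $O$ has a positive lower bound on each compact subset of $O\times O$. On a bounded time interval, each uniform neighborhood of a continuous path issued from $\xi_0$ has positive probability.

\item[(T3)] \cite{BH,Nualart} Solutions of equations with Lipschitz coefficients belong to the Malliavin space $\mathbb D^{1,2}$. For a Lipschitz function of a vector in $\mathbb D^{1,2}$ that has a density, the chain rule holds with the almost everywhere gradient. The law of a vector in $\mathbb D^{1,2}$, restricted to the event that its Malliavin matrix is invertible, is absolutely continuous.

\item[(T4)] \cite{Sontag} Let $(A,B)$ be controllable, and let $A$ have no eigenvalue with positive real part. Given a bounded set and a positive bound on the controls, there is a time within which $\dot z=Az+Bw$ can be steered to $0$ from every point of the set.
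\end{itemize}

\section{Loss of weak stability and problem setting}
\subsection{Loss of weak stability}
We first show that (A1)--(A3) are not enough for a dynamic passivity theorem. A \emph{test function} will mean a $C^2$ function on $\R^n$ whose gradient has compact support. Such a function is bounded.

\begin{definition}[Invariant Measure of an Input Field]
For a unit vector $e\in\R^m$, let $\cI_e$ be the set of probability measures $\nu$ on $\R^n$ such that
\begin{equation}\label{inv}
\int(ge)\cdot\nabla\psi\,\dd\nu=0\quad\text{for every test function }\psi .
\end{equation}
\end{definition}

This set may be empty. It depends on neither $f$ nor $h$. We abbreviate $\int D\,\dd\nu\in(-\infty,\infty]$ to $\nu(D)$.

\begin{thm}[Noise-Induced Windup]\label{loss}
Assume (A1)--(A3). Let $e$ be a unit vector, and let $\Lambda$ be a nonempty compact asymptotically stable invariant set of $\dot x=g(x)e$. Suppose that $\nu(D)<0$ for every $\nu\in\cI_e$ carried by $\Lambda$. For any $k_I>0$, apply the controller with $H(s)=k_Iee^\top/s$, written as
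\[
u=-Ky+\lambda e,\qquad\dot\lambda=-k_I\,e^\top y .
\]
Then there is $c>0$ such that, for $x_0\in\Lambda$,
\[
\PP\big(\lambda_t^2\ge c(\lambda_0^2+t)\text{ for all }t\ge0\big)\longrightarrow1\qquad\text{as }\lambda_0\to+\infty .
\]
In particular, the loop is not globally asymptotically weakly stable.
\end{thm}

\begin{proof}
Let $\nu$ range over all probabilities on $\Lambda$, and $\psi$ over the test functions. The minimax theorem gives
\[
\sup_\psi\min_\nu\nu\big(-D+ge\cdot\nabla\psi\big)=\min\{-\nu(D):\nu\in\cI_e,\ \nu(\Lambda)=1\}>0 .
\]
So there are $\psi$ and $a>0$ with $-D+ge\cdot\nabla\psi\ge2a$ on a neighborhood of $\Lambda$. By the converse Lyapunov theorem \cite{Wilson}, the basin of $\Lambda$ carries a smooth function $\Theta\ge0$ with compact sublevel sets, which vanishes exactly on $\Lambda$ and satisfies $ge\cdot\nabla\Theta<0$ elsewhere. Choose $\theta>0$ so that $N=\{\Theta\le2\theta\}$ lies in that neighborhood.

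For this controller, $U=V+\lambda^2/(2k_I)$ satisfies $\cL U=-D$. Put $F=U+\psi(x)/\lambda$. If $\lambda_*$ is large, then on $N\times[\lambda_*,\infty)$
\[
\cL F=-D+ge\cdot\nabla\psi+O(1/\lambda)\ge a,
\]
and both $F-\lambda^2/(2k_I)$ and $h^\top\nabla_xF$ are bounded. Let $\tau$ be the first time at which
\[
\lambda_t=\lambda_*,\qquad\text{or}\qquad F_t=\tfrac12(F_0+at),\qquad\text{or}\qquad\Theta(x_t)=2\theta .
\]
For large $\lambda_0$ we have $\lambda_t^2\ge c(\lambda_0^2+t)$ up to time $\tau$, so the first alternative does not occur.

The martingale part $M$ of $F_{t\wedge\tau}$ satisfies $\langle M\rangle_t\le c't$. The second alternative requires $-M_t\ge\frac12(F_0+at)$ for some $t$. By the exponential martingale inequality, this has probability at most $\exp(-aF_0/(2c'))$.

For the third alternative, put $\rho=(\Theta-\theta)_+$. On $N\times[\lambda_*,\infty)$ we have $\cL\rho^6\le\rho^4(c'-c\lambda\rho)$, which is bounded above by a constant times $\lambda^{-4}$. Dynkin's formula yields
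\[
\theta^6\,\PP\big(\tau<\infty,\ \Theta(x_\tau)=2\theta\big)\le c'\int_0^\infty(\lambda_0^2+t)^{-2}\dd t=c'\lambda_0^{-2}.
\]
Hence $\PP(\tau=\infty)\to1$. When this probability is positive, the laws of $\lambda_t$ are not tight.
\end{proof}

\begin{rem}\label{scalar}
Take $\dd x=(-x+(1-x)u)\dd t+\sigma\,\dd\omega$ with $\sigma\ne0$, $V=x^2/2$ and $y=x(1-x)$. Assumptions (A1)--(A3) hold, so every proportional controller stabilizes this plant \cite{FG}. Without noise, every PI loop with positive gains is globally asymptotically stable, by LaSalle's principle. However, $1$ is a sink of $g$ and $D(1)=1-\sigma^2/2$. If $\sigma^2>2$, every such PI controller fails.
\end{rem}

\subsection{Problem setting}
The obstruction in Theorem \ref{loss} involves the plant and $K$, but not the integral gain. We therefore seek a condition of the same kind, free of $H$, under which \eqref{loop} is globally asymptotically weakly stable for all positive real $H$. We also ask when the obstruction of Theorem \ref{loss} is the only one.

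\section{Dynamic stochastic weak passivity theory}
Assumptions (A1)--(A3) are in force throughout this section, and $O=\{|x|<R+\epsilon/2\}$.

\subsection{Basic concepts}
\begin{definition}[Dissipation under Large Inputs]
The plant and the gain $K$ satisfy condition (I) if $\nu(D)>0$ for every unit vector $e$ and every $\nu\in\cI_e$.
\end{definition}

For a single input a weaker condition will suffice. We adapt a notion that Meyer \cite{Meyer} introduced for Morse--Smale systems.

\begin{definition}[Energy Function]\label{energyfunction}
Let $m=1$ and let $g$ be smooth. An energy function for $g$ is a $C^2$ function $\Psi$, with $|\Psi(x)|\to\infty$ as $|x|\to\infty$, such that $g\cdot\nabla\Psi>0$ outside finitely many hyperbolic equilibria and periodic orbits $\Lambda_1,\dots,\Lambda_q$ of $g$, on which $\Psi$ takes distinct constant values.
\end{definition}

Such a function exists if $n=1$ and $g$ has finitely many zeros, all simple. It also exists if $g$ is the gradient of a proper Morse function with finitely many critical points and distinct critical values.

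Each $\Lambda_i$ is a sink, a source or a saddle. Let $\nu_i$ be the time average along $\Lambda_i$. Using in \eqref{inv} the functions $\theta\circ\Psi$, with $\theta'\ge0$ compactly supported, we see that each $\nu\in\cI_{\pm1}$ is carried by $\bigcup_i\Lambda_i$. Test functions supported near a single orbit then show that $\nu$ is a convex combination of the $\nu_i$.

\begin{definition}[Dissipation on Sinks and Sources]
The plant and $K$ satisfy condition (I$'$) if $m=1$, $g$ has an energy function, and $\nu_i(D)>0$ whenever $\Lambda_i$ is a sink or a source.
\end{definition}

\subsection{Properties of the transition measure}
The first lemma shows that either condition makes the output rich enough to steer the controller.

\begin{lem}\label{hull}
Under (I) or (I$'$), the origin is an interior point of the convex hull of $y(O)$.
\end{lem}

\begin{proof}
Otherwise there is a unit vector $e$ with $e^\top y\le0$ on $O$. By (A3), $V$ is nonincreasing along the orbits of $ge$ in $O$. Since $0$ is the only minimum point of $V$, it is an equilibrium of $ge$. Thus $\delta_0\in\cI_e$, while $D(0)\le0$. This contradicts (I). Under (I$'$) it forces $0$ to be a saddle. Then $V\le V(0)$ on its local unstable manifold for $ge$, which is again impossible.
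\end{proof}

\begin{lem}[Irreducibility]\label{irr}
Assume (I) or (I$'$). There is a nonzero measure $\varphi$ on $\R^{n+d}$ with the following property. Let $\cC\subset O\times\R^d$ be compact, and let the Borel set $\Gamma$ be a neighborhood of the origin or satisfy $\varphi(\Gamma)>0$. Then $\inf_{X\in\cC}\cP_t(X,\Gamma)>0$ for all sufficiently large $t$.
\end{lem}

\begin{proof}
Let $\tilde h,\tilde y$ be the compositions of $h,y$ with the projection onto $\overline O$, and consider
\[
\dd\xi=\tilde h(\xi)\,\dd\omega,\qquad\dd\zeta=\big(A\zeta+B\tilde y(\xi)\big)\dd t .
\]
Denote by $\cQ_t$ the transition measure of $(\xi,\zeta)$ killed when $\xi$ leaves $O$. On a bounded time interval, and for bounded initial states, the drift $b(\xi)-g(\xi)C\zeta$ is bounded until the killing time. By (A2), Girsanov's theorem and the Cauchy--Schwarz inequality,
\begin{equation}\label{girsanov}
\cP_t(X,\Gamma)\ge c_t\,\cQ_t(X,\Gamma)^2,
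\end{equation}
with $c_t>0$ uniform over bounded sets of initial states in $O\times\R^d$.

\emph{Step 1: neighborhoods of the origin.} We may take $\Gamma$ open. By Lemma \ref{hull}, the convex hull of $y(O)$ contains a ball about $0$. By (T4), for all large $t$ and all $(x,z)\in\cC$, a control $w$ with values in this ball steers $z$ to $0$ at time $t$. Approximate $w$ in $L^1$ by a step function with values in the ball. Each of its values is a finite convex combination of values of $y$ on $O$. Cycle rapidly through the corresponding points of $O$, with dwell times proportional to the weights and very short straight transitions. This produces a continuous path $\gamma$ in $O$ from $x$ to $0$ for which
\[
\int_0^te^{A(t-s)}B\big(y(\gamma_s)-w_s\big)\dd s
\]
is as small as we wish. Now (T2) and \eqref{girsanov} give $\cP_t((x,z),\Gamma)>0$. This probability is lower semicontinuous in $(x,z)$, so its infimum on $\cC$ is positive.

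\emph{Step 2: an absolutely continuous component.} Fix $x\in O$ and start $(\xi,\zeta)$ at $(x,0)$. By (T2) and (T3), the Malliavin derivatives are
\[
\mathsf D_s\xi_t=Y_tY_s^{-1}\tilde h(\xi_s)\quad(s\le t),\qquad
\mathsf D_s\zeta_1=\int_s^1e^{A(1-t)}B\,\nabla\tilde y(\xi_t)\,\mathsf D_s\xi_t\,\dd t .
\]
Here $\nabla\tilde y$ is the $m\times n$ Jacobian. The matrix $Y$ solves a linear equation with bounded coefficients and $Y_0=I$, so it is continuous and invertible. Let $(\alpha,\beta)$ be a null vector of the Malliavin matrix of $(\xi_1,\zeta_1)$. Since $\tilde h$ has rank $n$,
\[
\alpha^\top Y_1+\int_s^1\beta^\top e^{A(1-t)}B\,\nabla\tilde y(\xi_t)Y_t\,\dd t=0\qquad(0\le s\le1).
\]
Taking $s=1$ gives $\alpha=0$, and differentiation gives
\begin{equation}\label{null}
\beta^\top e^{A(1-t)}B\,\nabla\tilde y(\xi_t)=0\quad\text{for almost every }t\in[0,1].
\end{equation}

Since $y(0)=0$, Lemma \ref{hull} shows that no function $e^\top y$ with $e\ne0$ is constant on $O$. Hence the essential range of $\nabla y$ on $O$ contains finitely many matrices with no common nonzero left null vector. Assign disjoint open subintervals of $(0,1)$ to them. Suppose that $\beta^\top e^{A(1-t)}BG=0$ for each of these matrices $G$ and each $t$ in its interval. Analyticity then gives $\beta^\top e^{As}B=0$ for all $s$, and controllability gives $\beta=0$. By finite dimensionality, there are finitely many pairs $(t_l,G_l)$, with distinct times, for which the equations
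\[
\beta^\top e^{A(1-t_l)}BG_l=0
\]
already force $\beta=0$. This remains true when each $t_l$ and each $G_l$ is moved by less than some $\delta>0$.

Let $T_l$ be the Lebesgue measure of $\{t:|t-t_l|<\delta,\ |\nabla\tilde y(\xi_t)-G_l|<\delta\}$. By Fubini's theorem, the Markov property and the lower bound in (T2), the product $\prod_lT_l$ has positive expectation on the event that $\xi$ stays in $O$ during $[0,1]$. When this product is positive, \eqref{null} forces $\beta=0$. By (T3), the absolutely continuous part $q(x,\cdot)$ of $\cQ_1((x,0),\cdot)$ is therefore nonzero.

\emph{Step 3: the measure $\varphi$.} Put $\varphi=\int_Oq(x,\cdot)\,\dd x$, and let $\varphi(\Gamma)>0$. A change of the initial value of $\zeta$ only translates $\zeta_1$, so
\[
\cQ_1((x,z),\Gamma)\ge q\big(x,\Gamma-(0,e^Az)\big).
\]
The right-hand side is continuous in $z$, because translation is continuous in $L^1$. Hence there are $\delta>0$ and a compact set $\Sigma\subset O$ of positive measure such that $\cQ_1(\cdot,\Gamma)\ge\delta$ on $\Sigma\times\{|z|\le\delta\}$. If $s>0$ is small and the initial state is near the origin, then $|\zeta_s|\le\delta$ surely. By (T2) and \eqref{girsanov}, $\cP_{s+1}(\cdot,\Gamma)$ has a positive lower bound on a neighborhood of the origin. Step 1 completes the proof.
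\end{proof}

The next lemma replaces the pointwise decrease of energy used in the static theory.

\begin{lem}[Dissipation at Large Controller States]\label{key}
Assume (I) or (I$'$). There is $\kappa\in(0,k/2]$, independent of $H$, such that
\[
\lim_{|z|\to\infty}\ \sup_{x\in\R^n}\ \PP_{(x,z)}\Big(\int_0^1D(x_t)\,\dd t\le\kappa\Big)=0 .
\]
\end{lem}

\begin{proof}
\emph{Step 1: the constant.} Let $\widehat{\R}^n=\R^n\cup\{\infty\}$ be the one-point compactification. Put $D(\infty)=k$, which makes $D$ lower semicontinuous, and extend compactly supported functions by zero. The pairs $(e,\nu)$, where $|e|=1$ and $\nu$ is a probability on $\widehat{\R}^n$ satisfying \eqref{inv}, form a compact set $\mathcal M$. Each such $\nu$ is $\delta_\infty$ or a convex combination of $\delta_\infty$ and a member of $\cI_e$. Under (I), the minimum of $\nu(D)$ over $\mathcal M$ is thus positive, and we call it $2\kappa$. Under (I$'$), let $2\kappa$ be the smallest positive number among $k,\nu_1(D),\dots,\nu_q(D)$.

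\emph{Step 2: limiting occupation measures.} Suppose that the assertion fails. Then there are initial states $(x^j,z^j)$ with $\lambda_j=|z^j|\to\infty$ for which the events $\Omega_j=\{\int_0^1D(x_t)\dd t\le\kappa\}$ have probability at least some $\delta>0$. We may assume that $z^j/\lambda_j\to\bar z$. By observability, the analytic function $w(t)=-Ce^{At}\bar z$ has only finitely many zeros in $[0,1]$. On $\Omega_j$, \eqref{Dbounds} gives $\int_0^1|y|^2\dd t\le(\kappa+c_0)/\lambda_K$. By variation of constants, $v_t=-Cz_t$ therefore satisfies
\begin{equation}\label{largeinput}
\sup_{0\le t\le1}|v_t/\lambda_j-w(t)|\le\varepsilon_j\quad\text{on }\Omega_j,
\end{equation}
where $\varepsilon_j\to0$ is deterministic.

Define probabilities on $[0,1]\times\widehat{\R}^n$ by
\[
\mu_j(F)=\E\Big[\int_0^1F(t,x_t)\,\dd t\ \Big|\ \Omega_j\Big].
\]
Along a subsequence they converge weakly to a measure $\mu=\dd t\,\nu^t(\dd x)$. Lower semicontinuity gives
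\begin{equation}\label{upper}
\int_0^1\nu^t(D)\,\dd t\le\liminf_j\mu_j(D)\le\kappa .
\end{equation}
For a test function $\psi$ and $0\le t_1<t_2\le1$, It\^o's formula reads
\begin{equation}\label{ito}
\psi(x_{t_2})-\psi(x_{t_1})=\int_{t_1}^{t_2}\big(gv_t\cdot\nabla\psi+\cL^b\psi\big)(x_t)\,\dd t+M^\psi,\qquad M^\psi=\int_{t_1}^{t_2}\nabla\psi^\top h\,\dd\omega .
\end{equation}
The functions $\psi$ and $\cL^b\psi$ are bounded, and $M^\psi$ is bounded in $L^2$ uniformly in $j$. Divide by $\lambda_j$, take the expectation given $\Omega_j$, and use \eqref{largeinput}. In the limit,
\[
\int_{t_1}^{t_2}\nu^t\big(gw(t)\cdot\nabla\psi\big)\dd t=0 .
\]
Countably many test functions suffice to verify \eqref{inv}. Hence $(w(t)/|w(t)|,\nu^t)\in\mathcal M$ for almost every $t$. Under (I) we obtain $\nu^t(D)\ge2\kappa$, contradicting \eqref{upper}.

\emph{Step 3: saddles under (I$'$).} Almost every $\nu^t$ is now a convex combination of $\delta_\infty,\nu_1,\dots,\nu_q$. We reach the same contradiction once we show that $\mu$ does not charge an orbit $\Lambda=\Lambda_i$ with $\nu_i(D)\le0$. Such an orbit is a saddle, and it meets $\{|x|<R\}$. Fix an interval $[t_1,t_2]$ on which $w$ has no zero, and let $e=\pm1$ be the sign of $w$ there. Put $G=eg$ and $\Psi_0=e(\Psi-\Psi|_\Lambda)$.

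The nonnegative function $G\cdot\nabla\Psi_0$ vanishes on $\Lambda$, and hence so does its gradient. This says that $\nabla\Psi_0$ is a constant or periodic solution of the adjoint variational equation along $\Lambda$. It annihilates $G$, so hyperbolicity gives $\nabla\Psi_0=0$ on $\Lambda$.

Let $\rho=\operatorname{dist}(\cdot,\Lambda)$. Adapted squared norms of the unstable and stable normal coordinates give smooth functions $Q_u,Q_s\ge0$ near $\Lambda$, with $Q_u+Q_s$ comparable to $\rho^2$ and
\[
G\cdot\nabla Q_u\ge cQ_u-c'\rho^3,\qquad G\cdot\nabla Q_s\le-cQ_s+c'\rho^3 .
\]
Let $\chi$ be a smooth cutoff, equal to $1$ near $\Lambda$ and supported in a small neighborhood of it. For small $\delta'>0$, the function $\Psi_1=\Psi_0+\delta'\chi(Q_u-Q_s)$ is an energy function for $G$, and $G\cdot\nabla\Psi_1\ge c\rho^2$ near $\Lambda$.

On $\Lambda$ the Hessian of $Q_u$ is nonnegative and nonzero. By (A2) we can therefore choose $N$ so large that
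\[
a=\tfrac12\int\tr\big(\nabla^2(\Psi_1+NQ_u)\,hh^\top\big)\dd\nu_i>0 .
\]
Take a logarithmic cutoff $\chi_\varepsilon(\rho)$ with values in $[0,1]$, equal to $1$ near $\rho=0$, vanishing for $\rho\ge\varepsilon$, and satisfying $|\rho\chi_\varepsilon'|\le\varepsilon$. Invariance of $\Lambda$ gives $|G\cdot\nabla\rho|\le c'\rho$, and so $G\cdot\nabla(\chi_\varepsilon Q_u)\ge-c'\varepsilon\rho^2$. For small $\varepsilon$, the function $\Psi_2=\Psi_1+N\chi_\varepsilon Q_u$ is thus still an energy function for $G$.

Let $\eta>0$ be smaller than $|\Psi_2|$ on all the other orbits. Choose a smooth $\theta$ with $\theta(0)=0$, $\theta'(0)=1$, $0\le\theta'\le1$ and $\theta'=0$ outside $[-\eta,\eta]$. Then $\psi=\theta\circ\Psi_2$ is a test function with $|\psi|\le\eta$ and $G\cdot\nabla\psi\ge0$. Its gradient vanishes on $\Lambda_1,\dots,\Lambda_q$. Moreover $\nu_i(\cL^b\psi)=a$, and $\cL^b\psi=0$ on the orbits other than $\Lambda$.

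Apply \eqref{ito} to this $\psi$. For large $j$, \eqref{largeinput} shows that $gv_t\cdot\nabla\psi\ge0$ on $\Omega_j$ throughout $[t_1,t_2]$. Also,
\[
\E[\langle M^\psi\rangle\mid\Omega_j]\le\mu_j(|h^\top\nabla\psi|^2)\longrightarrow\mu(|h^\top\nabla\psi|^2)=0 .
\]
Together with the inequality $\PP(|M^\psi|>\alpha,\ \langle M^\psi\rangle\le\beta)\le\beta/\alpha^2$, this shows that $M^\psi\mathbf 1_{\Omega_j}\to0$ in probability. By the $L^2$ bound, the convergence holds in $L^1$. Taking conditional expectations in \eqref{ito} and passing to the limit, we find
\[
a\int_{t_1}^{t_2}\nu^t(\Lambda)\,\dd t\le2\eta .
\]
The number $a$ does not depend on $\eta$, so the integral vanishes. Since $w$ has finitely many zeros, $\mu([0,1]\times\Lambda)=0$.
\end{proof}

\subsection{Dynamic stochastic weak passivity theorems}
\begin{thm}[Dynamic Stochastic Weak Passivity Theorem]\label{main}
Let the plant \eqref{plant} satisfy (A1)--(A3), let $K$ be positive definite, and assume (I) or (I$'$). Then the following hold for every proper rational positive real $H$.
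\begin{enumerate}
\item The loop \eqref{loop} has a unique invariant probability $\pi$ and is globally asymptotically weakly stable. Moreover, $\|\cP_t(X,\cdot)-\pi\|_{\rm TV}\to0$ for every $X\in\R^{n+d}$.
\item If $|h^\top\nabla V|^2\le c(1+|D|)$ on $\R^n$, there are $\beta,\gamma,c'>0$ such that
\[
\|\cP_t(X,\cdot)-\pi\|_{\rm TV}\le c'e^{\beta U(X)}e^{-\gamma t}\qquad\text{for all }X\text{ and }t\ge0 .
\]
\item The output belongs to $L^2(\pi)$. If $H$ has a pole at $0$ with nonsingular residue, then $\int y\,\dd\pi=0$, and $\int_0^ty(x_s)\,\dd s$ converges in distribution from every initial state.
\end{enumerate}
\end{thm}

\begin{proof}
(1) Put $J=\int_0^1D(x_t)\dd t\ge-c_0$. By Lemma \ref{key}, there is $L>0$ such that $\E_{(x,z)}J\ge\kappa/2$ whenever $|z|>L$. Let $\cC=\{|x|\le R,\ |z|\le L\}$.

Starting from $\tau_0=0$, define stopping times as follows. If $X_{\tau_j}\in\cC$, stop. If $|x_{\tau_j}|>R$, let $\tau_{j+1}$ be the next time at which $|x|=R$. Otherwise let $\tau_{j+1}=\tau_j+1$. During a step of the first kind $D\ge k$. For both kinds of step, \eqref{energy}, localization and Fatou's lemma show that $\tau_{j+1}$ is finite and that
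\[
\E\big[U(X_{\tau_{j+1}})+\tfrac\kappa2(\tau_{j+1}-\tau_j)\ \big|\ \mathcal F_{\tau_j}\big]\le U(X_{\tau_j}).
\]
Of any two consecutive steps, at least one has length $1$. Summation therefore shows that $\cC$ is reached in expected time at most $2U(X)/\kappa$. Since $\E_XU(X_1)\le U(X)+c_0$,
\[
\E_X\tau^*\le1+2\big(U(X)+c_0\big)/\kappa .
\]

The paths are continuous and reach $\cC\subset O\times\R^d$. Hence, for each $X$, some $\cP_t(X,\cdot)$ charges a compact subset of $O\times\R^d$. By Lemma \ref{irr}, the time-one skeleton is $\varphi$-irreducible. Its state space is then a countable union of small sets \cite[Proposition 5.2.4]{MTbook}, and one of them has positive $\varphi$-measure. Lemma \ref{irr}, applied to that set, shows that $\cC$ is small. Applied to $\Gamma=\cC$, it gives the remaining hypothesis of (T1). This proves convergence in total variation, and with it the uniqueness of $\pi$.

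The stationary process is consequently ergodic. For a Borel set $\Gamma$, the event that the time averages of $\mathbf 1_\Gamma$ tend to $\pi(\Gamma)$ is shift invariant. Its probability $p(X)$ satisfies $p=\cP_tp$, and $\pi(p)=1$ by Birkhoff's theorem. Letting $t\to\infty$ gives $p\equiv1$.

(2) There is $c_1$ with $|h^\top\nabla V|^2\le c_1(D+c_0+1)$. Choose $\beta>0$ so that $2\beta c_1\le1$ and $4\beta c_1(c_0+1)\le\kappa$. The inequality
\[
\cL e^{\beta U}\le\beta e^{\beta U}\big(-D+\tfrac\beta2|h^\top\nabla V|^2\big)
\]
gives $\cL e^{\beta U}\le c'e^{\beta U}$ everywhere, and $\cL e^{\beta U}\le-\frac12\beta k\,e^{\beta U}$ for $|x|\ge R$.

Let $M$ be the local martingale part of $U(X_t)$. Then $U(X_1)-U(X_0)\le-J+M_1$ and $\langle M\rangle_1\le c_1(J+c_0+1)$. As $\exp(2\beta M-2\beta^2\langle M\rangle)$ is a supermartingale, the Cauchy--Schwarz inequality gives
\[
\Big(\E\,e^{\beta(U(X_1)-U(X_0))}\Big)^2\le\E\exp\Big(-2\beta(1-\beta c_1)J+\tfrac12\beta\kappa\Big).
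\]
The last exponent is bounded above, and it is at most $-\beta\kappa/2$ when $J>\kappa$. By Lemma \ref{key}, we may enlarge $L$ so that the right-hand side is at most $e^{-\beta\kappa/4}$ for $|z|>L$. With $\eta=\beta\kappa/8$, the stopped sequence $\exp(\beta U(X_{\tau_j})+\eta\tau_j)$ is then a supermartingale. It follows that $\E_Xe^{\eta\tau^*}\le c'e^{\beta U(X)}$, and (T1) applies.

(3) By \eqref{energy}, $\int_0^t\E_X[D(x_s)\wedge N]\,\dd s\le U(X)$ for all $t$ and $N$. Part (1) gives $\pi(D\wedge N)\le0$, and hence $\pi(D)\le0$. Thus $y\in L^2(\pi)$ by \eqref{Dbounds}.

Since $e^{At}$ is bounded for $t\ge0$, the eigenvalue $0$ of $A$ is semisimple. If $\Pi$ is its spectral projection, the residue of $H$ at $0$ is $C\Pi B$, and
\[
\int_0^ty(x_s)\,\dd s=(C\Pi B)^{-1}C\Pi\,(z_t-z_0).
\]
From a fixed initial state, the right-hand side converges in distribution by (1). For the stationary process, dividing by $t$ and applying Birkhoff's theorem gives $\int y\,\dd\pi=0$.
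\end{proof}

\begin{rem}
When $H=0$ there is no controller state, and Lemmas \ref{hull} and \ref{key} are not needed. The proof of (1) then uses only the local Lipschitz continuity of the closed-loop coefficients, (A2), and a radially unbounded $V$ with $\cL V\le-k$ outside the ball. In that case it returns \cite[Theorems 7 and 8]{FG}, also for non-affine plants. The affine structure, (A3) and (I) serve only to admit a controller state.
\end{rem}

Condition (I) can often be verified without finding any invariant measure.

\begin{cor}\label{check}
Assume (A1)--(A3). The conclusions of Theorem \ref{main} hold for all proper rational positive real $H$ in each of the following cases.
\begin{enumerate}
\item The matrix $g$ is constant of rank $m$, and $K$ is any positive definite matrix.
\item The output is $C^1$, the matrix $\nabla y\,g$ is nonsingular on $\{y=0\}$, and $K\ge k_0I$, where $k_0$ depends only on the plant and $V$.
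\end{enumerate}
\end{cor}

\begin{proof}
(1) Suppose that $\nu\in\cI_e$. Take a test function with $\nabla\psi(0)=ge$, and insert $N\psi(x/N)$ in \eqref{inv}. Letting $N\to\infty$ gives $|ge|^2=0$, which is false. Thus every $\cI_e$ is empty.

(2) Let $D_j$ be the dissipation rate for $K=jI$, $j\ge1$. Extend all of them to $\infty$ by the constant $k$ belonging to $D_1$. The sets $\{(e,\nu)\in\mathcal M:\nu(D_j)\le0\}$ are compact and decrease with $j$, and it suffices to show that one of them is empty. If none is, they have a common element $(e,\nu)$. The restriction of $\nu$ to $\R^n$ is nonzero, and it is carried by $\{y=0\}$ because $j\int|y|^2\dd\nu\le c_0$ for all $j$. By approximation, \eqref{inv} holds for $\psi=\chi^\top y$ with $\chi\in C_c^\infty(\R^n;\R^m)$. This gives $\int\chi^\top\nabla y\,ge\,\dd\nu=0$ for all such $\chi$. Hence $\nabla y\,ge=0$ almost everywhere for $\nu$, a contradiction.
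\end{proof}

The second case is the usual condition of relative degree one. Its threshold $k_0$ is the same for all $H$, whatever their order and gains.

\begin{thm}[Refined Dynamic Stochastic Weak Passivity Theorem]\label{refined}
Assume (A1)--(A3), $m=1$ and $K>0$. Suppose that $g$ has an energy function, and that $\nu_i(D)\ne0$ for each sink or source $\Lambda_i$. The following are equivalent.
\begin{enumerate}
\item[(a)] The loop is globally asymptotically weakly stable for every proper rational positive real $H$.
\item[(b)] It is globally asymptotically weakly stable for $H(s)=k_I/s$ with some $k_I>0$.
\item[(c)] $\nu_i(D)>0$ for every sink and every source $\Lambda_i$ of $g$.
\end{enumerate}
\end{thm}

\begin{proof}
Condition (c) is (I$'$), so it implies (a) by Theorem \ref{main}, and (a) implies (b). If (c) fails, some $\Lambda_i$ with $\nu_i(D)<0$ is asymptotically stable for $ge$, where $e=1$ or $e=-1$. The only member of $\cI_e$ carried by $\Lambda_i$ is $\nu_i$. Since $ee^\top=1$, Theorem \ref{loss} excludes (b).
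\end{proof}

\begin{rem}
Within this class, one PI controller decides the question for all positive real controllers with the same $K$. The sign of $D$ on the saddles plays no role.
\end{rem}

\section{Applications}
\subsection{Application to systems with a constant input matrix}
Consider
\[
\dd x=(f(x)+u)\,\dd t+h(x)\,\dd\omega,\qquad y=x,\qquad V=\tfrac12|x|^2 .
\]
Let $f$ and $h$ be locally Lipschitz, let $x\cdot f+\frac12\tr(hh^\top)\le0$ for $|x|\ge R$, and assume (A2). No further knowledge of $f$ or $h$ is required. By Corollary \ref{check}, every PI controller with symmetric positive definite gains makes the loop ergodic, and the stationary mean of $x$ is exactly the desired state. Convergence is exponential if $h$ is bounded. A static gain does not achieve this regulation: for $n=1$, $f(x)=1-x$ and $h=1$, it leaves the mean $1/(1+K)$.

\subsection{Applications to systems with a state-dependent input field}
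We begin with the stirred tank reactor of \cite[Section 5.2]{FG}. On the line fixed by its conservation law, and with an unconstrained input, it reads
\[
\dd x=\big[-2\delta(x-x^\dag)+(C^{\rm in}-x)u\big]\dd t-\sigma x\,\dd\omega,\qquad y=(x-x^\dag)(C^{\rm in}-x),
\]
where $\delta,\sigma>0$, $0<x^\dag<C^{\rm in}$ and $V=\frac12(x-x^\dag)^2$. For small $\sigma$, it is shown in \cite{FG} that the plant is strictly state weakly passive about $x^\dag$, with radius $R<\min\{x^\dag,C^{\rm in}-x^\dag\}$. Thus (A1)--(A3) hold after a shift of the origin. The only invariant measure of the input field is the point mass at $C^{\rm in}$, which lies outside the ball. Condition (I) follows. Every controller $K+H$ with $K>0$ therefore stabilizes the reduced model, and integral action makes the stationary mean of $y$ zero.

The last example shows that the lower bound on $K$ in Corollary \ref{check}(2) reflects a real effect: stability can depend on the proportional gain. Let $n=2$, $m=1$, $p=(1,0)^\top$ and $\varrho=|x-p|$, and let $\mathsf J$ be the rotation by a right angle. Take
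\[
f(x)=-\big(1+4(1-\varrho^2)^2\big)x,\qquad g(x)=\mathsf J(x-p)+(1-\varrho^2)(x-p),\qquad h=2I,
\]
with $V=\frac12|x|^2$ and $y=x\cdot g(x)$. Since $\cL_0V\le4-|x|^2$, assumptions (A1)--(A3) hold. The function $\Psi=-(1-\varrho^2)^2$ satisfies $g\cdot\nabla\Psi=4\varrho^2(1-\varrho^2)^2$. It is an energy function whose orbits are the source $p$ and the attracting circle $\varrho=1$.

At the source, $D(p)=1$. On the circle $x=p+(\cos\phi,\sin\phi)^\top$ we have $y^2=\sin^2\phi$ and $|x|^2=2+2\cos\phi$, so the mean of $D$ is $K/2-2$. Theorem \ref{refined} now gives a sharp threshold. For $K>4$, every proper rational positive real $H$ stabilizes the plant globally in the weak sense. For $0<K<4$, no PI controller with $k_I>0$ does. By contrast, the proportional controller alone works for all $K>0$. The noise-free PI loop is also globally asymptotically stable for all $K,k_I>0$, by LaSalle's principle and $g(0)\ne0$.

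\section{Conclusions and future research}
For input-affine plants with output $g^\top\nabla V$, we have extended the stochastic weak passivity theorem from static gains to all proper rational positive real controllers. The additional condition concerns the mean dissipation along the input fields, and it is void for a constant input matrix of full column rank. When the mean dissipation is negative on an attractor, integral action destroys global weak stability.

Three questions remain open. i) For several inputs, or for a single field without an energy function, there is a gap between Theorems \ref{loss} and \ref{main}: we do not know which invariant measures outside attractors matter. ii) The borderline case $\nu_i(D)=0$, such as $K=4$ above, is not decided. iii) We have not treated nonlinear passive controllers, dynamic control of plants with input-dependent noise, or outputs that differ from $g^\top\nabla V$ inside the ball.

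\end{document}
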